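# A Short Proof that Fairness Improves Differential Privacy under Aborts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meisingseth showed that, in ideal executions of a differentially private (DP) mechanism, fairness gives the honest parties' output strictly better worst-case guarantees than security-with-abort. We give a short, self-contained proof. All privacy and accuracy bounds of that theorem follow from one chain of four inequalities, together with post-processing. Randomized response on a single bit gives the separation.

The argument also improves the bounds. If an $(\varepsilon,\delta)$-DP mechanism is aborted with probability at most $\gamma$ on every database, then the $\delta$-parameter of the output, with aborts visible, grows by at most $e^\varepsilon\gamma$. Under fairness it grows by at most $(1-\delta)\gamma$. Both bounds are attained when $\delta=0$, $\varepsilon>0$ and $\gamma\le 1/(e^\varepsilon+1)$, the first by an aborter who sees only the noise sample.

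## 1 Introduction

When several parties compute a DP mechanism [4] with *security-with-abort* (SwA), the adversary may inspect the result and then withhold it from the honest parties. With *fairness*, it must decide whether to abort before it sees the result. Meisingseth [10] asked how this difference affects the *public output*, meaning the value delivered to the honest parties. He bounded its privacy and accuracy in both settings, with and without conditioning on there being no abort, and proved that fairness is strictly better. We refer to this comparison [10, Theorems 9 and 10, Remark 1] as the main theorem.

The proof in [10] draws on eighteen auxiliary statements. They include statistical-distance estimates, conversions between conditioned and unconditioned outputs, trade-off functions of mixtures, and four reductions from ideal executions to an abstract model. We show that one observation can replace most of this work:

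*An abort can erase an outcome, but it cannot substitute another one.*

**Summary of contributions.**

1. We express this observation as a chain of inequalities (Section 3) and read the upper bounds off it. One-bit randomized response gives the lower bounds (Section 4).
2. We deduce the main theorem, with every bound matched or improved, and its version for solitary-output functionalities [10, Theorem 11] (Section 5). Lemma 1 and Theorems 1–3 make up the whole proof.
3. As a supplement, we apply the same chain to partially fair protocols (Section 6). There our conditioned bounds contain a factor $1/(1-\gamma)$ that is absent from [10, Theorem 12]. We show that closeness to the ideal execution does not suffice to remove it.

### 1.1 Technical Overview

Let the target mechanism be $(\varepsilon,\delta)$-DP and $(\alpha,\beta)$-accurate, and let $\gamma<1$ bound the abort probability on every database. Throughout, we write

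$$\lambda:=e^\varepsilon,\qquad \delta^*:=\min\Big\{1,\ \frac{\delta+\lambda\gamma}{1-\gamma}\Big\}.$$

Note that $\delta^*=(1-\gamma)\delta^*+\gamma\delta^*\le\delta+(\lambda+1)\gamma$.

**Upper bounds.** Fix a set $S$ of outcomes. If the public output lies in $S$, so does the true outcome. If the true outcome lies in $S$, the public output lies in $S\cup\{\perp\}$. The probabilities of these three events are therefore ordered. They also lie in an interval of length $\gamma$ determined by the conditioned probability of $S$. Statistical distance forgets this order, and so pays for the abort on both of two adjacent databases. Keeping the order gives Table 1 directly.

**Table 1.** Guarantees of the public output in ideal executions. $D_H$ is the honest input and $\bar D$ is the entire database used. The third and fourth columns agree with [10]. The last column is the bound of [10] for the fifth.

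| Model | Mapping | Error probability | $\delta$-parameter w.r.t. $D_H$ | $\delta$-parameter w.r.t. $\bar D$ | In [10] |
|---|---|---|---|---|---|
| SwA | $\mathrm{Out}$ | $\beta+\gamma$ | $\delta$ | $\delta+\lambda\gamma$ | $\delta+(\lambda+1)\gamma$ |
| SwA | $\mathrm{Out}_{\neq\perp}$ | $\beta+\gamma$ | $\delta+\gamma$ | $\delta^*$ | $\delta+(\lambda+1)\gamma$ |
| Fair | $\mathrm{Out}$ | $\beta+\gamma$ | $\delta$ | $\delta+(1-\delta)\gamma$ | $\delta+\lambda\gamma$ |
| Fair | $\mathrm{Out}_{\neq\perp}$ | $\beta$ | $\delta$ | $\delta$ | $\delta$ |

**Lower bounds.** Randomized response reports a bit and sometimes lies. One attack aborts on some of the lies. Another aborts on some of the reports equal to $0$. Neither is possible under fairness, and together they give the separation.

### 1.2 Practical Discussion

It was left open in [10, Section 1.4] whether knowledge of the noise sample alone lets an aborter harm privacy. Theorem 2 shows that it does. For example, let randomized response lie with probability $1/4$, so that $\varepsilon=\ln 3$. If the aborter rejects every lie and the computation is repeated until it succeeds, the true bit is always published. Hiding the data from a party is thus not enough if that party can see the noise and abort.

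### 1.3 Related Works

The model, the question and the main theorem are due to Meisingseth [10], and we know of no other proof of the theorem. We retain three of his observations. Aborts independent of the outcome leave the conditioned distribution unchanged, aborts based only on the outcome are post-processing, and conditioning raises a probability by at most $\gamma$. Privacy of the adversary's view under SwA goes back to Mironov et al. [11]. Bell et al. [2] studied aborts by a dishonest curator. The idea of deleting mass from an event on which the DP inequality is tight is theirs, as presented in [10, Lemma 10].

Elementary estimates for conditioning are common in DP. The closest to ours are those of Cohen et al. [3, Facts 2.5 and 2.6]; see also [9, Appendix E]. The first fact yields the bound $\delta+\gamma$ for aborts independent of the outcome. The second shows that conditioning $(\varepsilon,0)$-indistinguishable variables on events of probability at least $1-\gamma$ gives parameters $(\varepsilon-\ln(1-\gamma),\ \lambda\gamma/(1-\gamma))$. Our bound $\delta^*$ leaves $\varepsilon$ unchanged and allows $\delta>0$. The expression $\delta+(1-\delta)\gamma$ is familiar from composition [8]. Repeating a mechanism until its output is acceptable is analyzed in [9,12].

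### 1.4 Open Directions

For aborts based only on the outcome, we do not determine the exact conditioned parameter. When $\delta=0$ and $\gamma\le1/(\lambda+1)$, our upper and lower bounds differ by a factor that tends to $1$ as $\varepsilon$ grows. We also do not determine the optimal bounds for all $\delta>0$.

## 2 Preliminaries and Notation

### 2.1 Differential Privacy

Let $\mathcal D$ and $\mathcal R$ be discrete sets, with $\perp\notin\mathcal R$. Two databases are adjacent if they differ in at most one record.

**Definition 1.** A mechanism $\mathcal M:\mathcal D\to\mathcal R$ is *$(\varepsilon,\delta)$-DP* if
$$\mathbb P(\mathcal M(D)\in S)\le\lambda\,\mathbb P(\mathcal M(D')\in S)+\delta$$
for all adjacent $D,D'$ and all $S\subseteq\mathcal R$. The least such $\delta$ is its *privacy profile* at $\varepsilon$, written $\delta_{\mathcal M}(\varepsilon)$ [1]. The mechanism is *$(\alpha,\beta)$-accurate* for a query $f$ if, on every $D$, its error $|\mathcal M(D)-f(D)|$ exceeds $\alpha$ with probability at most $\beta$. The output $\perp$ has infinite error.

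DP is preserved by *post-processing*, that is, by applying a randomized map that does not depend on the database. To see this, fix the coins of the map, apply the DP inequality to the preimage of the event, and average over the coins.

### 2.2 Secure Multiparty Computation

We use the standard ideal executions [6], with the conventions of [10].

**Definition 2.** The *ideal execution with abort* of $\mathcal M$ against an adversary $\mathcal S$ has four steps.

1. The honest parties submit $D_H$ and the corrupted parties submit $\bar D_C$. Put $\bar D=(\bar D_C,D_H)$.
2. $\mathcal S$ may abort.
3. The trusted party draws $s\leftarrow\mathcal M(\bar D)$ and shows it to $\mathcal S$, who may again abort.
4. The honest parties receive $\perp$ if there was an abort, and $s$ otherwise.

In the *fair* execution, $\mathcal S$ cannot abort in step 3.

We write $\mathrm{Out}$ for the value delivered in step 4, and $\mathrm{Out}_{\neq\perp}$ for that value conditioned on not being $\perp$. The view of $\mathcal S$ consists of its inputs, its coins and the messages it receives. Privacy *w.r.t. $\bar D$* treats these mappings as functions of the whole submitted database. Privacy *w.r.t. $D_H$* treats them as functions of $D_H$, for each fixed $\bar D_C$. Accuracy is measured against $f(\bar D)$.

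In a two-party *solitary-output functionality* (SOF), a sender holds the whole database and only a receiver is given $s$. Here $\mathrm{Out}$ is the value delivered to the receiver, whichever party is corrupted.

## 3 The Model of Aborts

**Definition 3.** An *aborting version* of $\mathcal M$ is a mechanism $\mathcal M'$ that, on input $D$, draws $s\leftarrow\mathcal M(D)$ and outputs either $s$ or $\perp$. The choice may depend on $D$, on the coins of $\mathcal M$ and on further coins. We call $\mathcal M'$

- *blind* if, for each $D$, the abort event is independent of $s$;
- *outcome-only* if $\mathcal M'$ is a post-processing of $\mathcal M$.

We write $\mathcal M'_{\neq\perp}$ for $\mathcal M'$ conditioned on not aborting.

In [10], $\mathcal M$ adds a noise sample to $f(D)$, and the aborter is shown a subset of the database, the sample and the outcome. Definition 3 covers all eight subsets and does not require additive noise. Showing at most the database gives a blind version. Showing at most the outcome gives an outcome-only version.

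We assume that $\mathcal M'$ aborts with probability at most $\gamma<1$ on every database. Excluding $\gamma=1$ loses nothing: the bounds that involve $\gamma$ are then vacuous, and the proofs of the others do not use it.

For a database $D$ and a set $S\subseteq\mathcal R$, put

$$\begin{aligned}
p&=\mathbb P(\mathcal M(D)\in S), & u&=\mathbb P(\mathcal M'(D)\in S),\\
x&=\mathbb P(\mathcal M'_{\neq\perp}(D)\in S), & v&=\mathbb P(\mathcal M'(D)\in S\cup\{\perp\}).
\end{aligned}$$

**Lemma 1.** *We have $u\le x$ and*

$$(1-\gamma)x\ \le\ u\ \le\ p\ \le\ v\ \le\ (1-\gamma)x+\gamma. \tag{1}$$

*In particular, any two of $u,p,v,x$ differ by at most $\gamma$.*

*Proof.* The two inner inequalities are inclusions of events, because the output is $s$ or $\perp$. If $g\le\gamma$ is the abort probability on $D$, then $u=(1-g)x$ and $1-v=(1-g)(1-x)$. This gives $u\le x$ and the two outer inequalities. Finally, $x$ also lies between the two ends of (1). $\square$

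## 4 Bounds in the Model of Aborts

Primes denote the same quantities, for the same $S$, on an adjacent database $D'$. Every event in $\mathcal R\cup\{\perp\}$ has the form $S$ or $S\cup\{\perp\}$. So privacy of $\mathcal M'$ amounts to bounding $u-\lambda u'$ and $v-\lambda v'$, and privacy of $\mathcal M'_{\neq\perp}$ amounts to bounding $x-\lambda x'$.

### 4.1 Upper Bounds

**Theorem 1.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP and $(\alpha,\beta)$-accurate. Let $\mathcal M'$ be an aborting version with abort probability at most $\gamma<1$.*

1. *$\mathcal M'$ is $(\varepsilon,\delta+\lambda\gamma)$-DP and $\mathcal M'_{\neq\perp}$ is $(\varepsilon,\delta^*)$-DP. Both are $(\alpha,\beta+\gamma)$-accurate.*
2. *If $\mathcal M'$ is blind, then it is $(\varepsilon,\delta+(1-\delta)\gamma)$-DP, and $\mathcal M'_{\neq\perp}$ is distributed as $\mathcal M$.*
3. *If $\mathcal M'$ is outcome-only, then it is $(\varepsilon,\delta)$-DP, and $\mathcal M'_{\neq\perp}$ is $(\varepsilon,\delta+\gamma)$-DP.*

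*Proof.* *Part 1.* The inner inequalities of (1) turn $p\le\lambda p'+\delta$ into

$$u\le\lambda v'+\delta. \tag{2}$$

Into (2) we substitute, respectively, $v'\le u'+\gamma$, or $u\ge v-\gamma$, or the outer inequalities of (1). The results are

$$u-\lambda u'\le\delta+\lambda\gamma,\qquad v-\lambda v'\le\delta+\gamma,\qquad (1-\gamma)(x-\lambda x')\le\delta+\lambda\gamma.$$

Since $\lambda\ge1$ and $x\le 1$, both privacy claims follow. For accuracy, let $S$ be the set of outcomes with error above $\alpha$. Then $v,x\le p+\gamma\le\beta+\gamma$.

*Part 2.* Independence gives $x=p$ and $x'=p'$. Both $u-\lambda u'$ and $v-\lambda v'$ are at most $v-\lambda u'$, and by (1),

$$v-\lambda u'\le(1-\gamma)(p-\lambda p')+\gamma\le(1-\gamma)\delta+\gamma=\delta+(1-\delta)\gamma.$$

*Part 3.* $\mathcal M'$ is $(\varepsilon,\delta)$-DP by post-processing. Hence $x\le u+\gamma\le\lambda u'+\delta+\gamma\le\lambda x'+\delta+\gamma$. $\square$

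### 4.2 Lower Bounds

Let $\varepsilon>0$ and $q=1/(\lambda+1)$. *Randomized response* [13] maps a bit $b$ to $s=b+z \bmod 2$, where $\mathbb P(z=1)=q$ and $\mathbb P(z=0)=\lambda q$. It is an additive-noise mechanism, and it is $(\varepsilon,0)$-DP. It is $(0,\beta)$-accurate for $f(b)=b$, with $\beta=1-\lambda q>0$. Put

$$c:=q(\lambda-1)^2/\lambda\in(0,1).$$

**Theorem 2.** *Let $\mathcal M$ be randomized response with $\varepsilon>0$, and let $0<\gamma\le q$. Each of the following can be achieved with abort probability at most $\gamma$, where profiles are evaluated at $\varepsilon$.*

1. *Seeing only $z$, an aborter can give $\mathcal M'$ profile $\lambda\gamma$ and $\mathcal M'_{\neq\perp}$ profile $\lambda\gamma/(1-\gamma)$.*
2. *Seeing only $b$, an aborter can give $\mathcal M'$ profile $\gamma$.*
3. *Seeing only $s$, an aborter can give $\mathcal M'_{\neq\perp}$ profile at least $c\gamma$, and error probability $\beta/(1-\gamma)$ on input $0$.*

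*Proof.* By Theorem 1, only lower bounds on the profiles are needed. Take $D=0$, $D'=1$ and $S=\{0\}$, so that $p=\lambda q$ and $p'=q$.

*Part 1.* When $z=1$, abort with probability $\gamma/q$. The abort probability is $\gamma$ on both inputs, and $u=\lambda q$, $u'=q-\gamma$. Thus $u-\lambda u'=\lambda\gamma$ and $x-\lambda x'=\lambda\gamma/(1-\gamma)$.

*Part 2.* When $b=0$, abort with probability $\gamma$. The event $\{\perp\}$ has probability $\gamma$ on $D$ and $0$ on $D'$.

*Part 3.* When $s=0$, abort with probability $\gamma/(\lambda q)$. The abort probabilities are $\gamma$ on $D$ and $\gamma/\lambda$ on $D'$. Moreover, $u=\lambda u'=\lambda q-\gamma\ge(\lambda-1)q$. Hence

$$x-\lambda x'=u\Big(\frac1{1-\gamma}-\frac1{1-\gamma/\lambda}\Big)\ge u\Big(\gamma-\frac\gamma\lambda\Big)\ge c\gamma.$$

On input $0$ only correct answers are erased, so the conditioned error probability is $\beta/(1-\gamma)$. $\square$

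The same proof applies to the integer-valued geometric mechanism [5] used in [10]. There $\mathbb P(z=k)$ is proportional to $\lambda^{-|k|}$; replace the event $z=1$ by $z=-1$, and let $q$ be its probability.

**Remark 1.** Table 2 lists the consequences for all eight leakage types. Every type in its last row determines the sample, so the first attack applies to it.

**Table 2.** Upper bounds on the $\delta$-parameter. For $\delta=0$, $\varepsilon>0$ and $\gamma\le1/(\lambda+1)$, randomized response attains every entry except $\delta+\gamma$, for which we prove the lower bound $c\gamma$.

| Aborter sees | $\mathcal M'$ | $\mathcal M'_{\neq\perp}$ |
|---|---|---|
| nothing | $\delta$ | $\delta$ |
| the database only | $\delta+(1-\delta)\gamma$ | $\delta$ |
| the outcome only | $\delta$ | $\delta+\gamma$ |
| the sample only, or at least two items | $\delta+\lambda\gamma$ | $\delta^*$ |

Together with Appendix A, this recovers or improves every entry of [10, Table 1] but one. That entry is the lower bound $\delta+\lambda\gamma$ for an aborter who sees only the database [10, Lemma 10]. By part 2 of Theorem 1, it cannot hold when $\varepsilon>0$ and $\gamma>0$. Its proof removes mass $\gamma$ from $S$, whereas a blind aborter removes at most $\gamma p'$. The entry is not part of the main theorem.

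## 5 DP and Accuracy of Ideal Executions

**Theorem 3 (Main theorem).** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP and $(\alpha,\beta)$-accurate. Let $\mathcal S$ be any adversary that aborts with probability at most $\gamma<1$ on every submitted database.*

1. *With abort and with fairness, the view of $\mathcal S$ is $(\varepsilon,\delta)$-DP w.r.t. $D_H$, and the public output satisfies Table 1.*
2. *An SOF satisfies the guarantees of the fair execution. If the receiver is corrupted, those w.r.t. $D_H$ also hold w.r.t. $\bar D$.*
3. *Fairness is strictly stronger. For $\delta=0$, every $\varepsilon>0$ and every $0<\gamma\le1/(\lambda+1)$, each fair guarantee in Table 1 that differs from its SwA counterpart is violated by some execution with abort.*

*Proof.* *Part 1.* Let the trusted party draw $s$ privately before step 2. This changes nothing observable, and it exhibits $\mathrm{Out}$ as an aborting version of $\mathcal M$. Part 1 of Theorem 1 gives the entries $\beta+\gamma$, $\delta+\lambda\gamma$ and $\delta^*$.

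Now fix $\bar D_C$. Adjacent honest inputs give adjacent databases, so $\mathcal M(\bar D_C,\cdot)$ is $(\varepsilon,\delta)$-DP. In both executions, the view and $\mathrm{Out}$ are computed from $s$ and the coins of $\mathcal S$, with no other access to $D_H$. So the view is $(\varepsilon,\delta)$-DP and $\mathrm{Out}$ is outcome-only. Part 3 of Theorem 1 gives the parameters $\delta$ for $\mathrm{Out}$ and $\delta+\gamma$ for $\mathrm{Out}_{\neq\perp}$ w.r.t. $D_H$.

With fairness, $\mathcal S$ decides before seeing $s$, so $\mathrm{Out}$ is blind. Part 2 of Theorem 1 gives the entry $\delta+(1-\delta)\gamma$ and the entire last row.

*Part 2.* A corrupted sender never sees $s$, and a corrupted receiver sees it only on delivery. Either way the execution is fair. In the second case $\bar D=D_H$.

*Part 3.* Let $\mathcal M$ be randomized response on one party's bit $b$. If that party is honest, $\mathcal S$ runs the third attack of Theorem 2 in step 3. Then $\mathrm{Out}_{\neq\perp}$ has profile at least $c\gamma>0$ w.r.t. $D_H$, and hence also w.r.t. $\bar D$. Its error probability on input $0$ exceeds $\beta$.

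If that party is corrupted, $\mathcal S$ computes $z=s+b\bmod 2$ and runs the first attack. The profiles of $\mathrm{Out}$ and $\mathrm{Out}_{\neq\perp}$ w.r.t. $\bar D$ are then $\lambda\gamma$ and $\lambda\gamma/(1-\gamma)$. Fairness guarantees $\gamma$ and $0$, respectively. $\square$

## 6 DP and Accuracy of Partially Fair Protocols

Partial fairness [7] places a real execution within an inverse-polynomial computational distance $\eta$ of a fair ideal execution. As in [10, Theorem 12], we compare the two on the same submitted database. Call an event *efficient* if a polynomial-size circuit decides it. A mapping is *IND-CDP* [11] if the DP inequality holds for efficient events, up to a negligible term. Inequalities in this section are for sufficiently large security parameters.

**Proposition 1.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP and $(\alpha,\beta)$-accurate, and suppose that the event of an error above $\alpha$ is efficient. Consider a real execution that aborts with probability at most $\gamma<1$ on every database. Suppose there is a fair ideal adversary such that, for every submitted $\bar D$, the real and ideal probabilities of each efficient event differ by at most $\eta$. Put $\delta_\eta=\delta+(\lambda+1)\eta$. Then, in the real execution:*

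1. *The view and $\mathrm{Out}$ are $(\varepsilon,\delta_\eta)$-IND-CDP w.r.t. $D_H$.*
2. *$\mathrm{Out}$ is $(\varepsilon,\delta_\eta+\lambda\gamma)$-IND-CDP w.r.t. $\bar D$, and $(\alpha,\beta+\gamma+\eta)$-accurate.*
3. *$\mathrm{Out}_{\neq\perp}$ is $\big(\varepsilon,\delta+\frac{(\lambda+1)\eta}{1-\gamma}\big)$-IND-CDP w.r.t. both $D_H$ and $\bar D$, and $\big(\alpha,\beta+\frac{\eta}{1-\gamma}\big)$-accurate.*

*Proof.* The ideal view and output are $(\varepsilon,\delta)$-DP w.r.t. $D_H$, whatever the ideal abort probability. Moving both probabilities in the DP inequality by at most $\eta$ gives part 1.

Let $S$ be efficient, and define $u,v,x$ from the real output. The outer inequalities of (1) still hold. The inner ones hold in the ideal execution, so $u-\eta\le p\le v+\eta$. Thus (2) holds with $\delta_\eta$ in place of $\delta$, and the same substitutions give the privacy claim of part 2. Accuracy follows from $v\le u+\gamma\le p+\eta+\gamma$.

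If $g$ is the real abort probability, then
$$(1-g)(x-p)=(1-p)\,u-p\,(1-v).$$
With the ideal values of $u$ and $v$, the right side is zero by blindness. With the real values, its absolute value is therefore at most $(1-p)\eta+p\eta=\eta$. So $|x-p|\le\eta/(1-\gamma)$, which gives part 3. $\square$

**Remark 2.** Parts 1 and 2 match [10, Theorem 12], without the hybrid indistinguishability lemma used there. Part 3 is stated there without the factor $1/(1-\gamma)$, but that version does not follow from the closeness hypothesis.

To see this, take randomized response, with $\eta>0$ and $\gamma+\eta\le1$. Let the ideal adversary abort with probability $\gamma+\eta$. Let the real execution replace mass $\eta$ of these aborts by the true bit. The executions are $\eta$-close, and the real abort probability is $\gamma$. For $D=0$, $D'=1$ and $S=\{0\}$ we get $x-\lambda x'=\eta/(1-\gamma)$. This exceeds $(\lambda+1)\eta$ when $\gamma>\lambda/(\lambda+1)$.

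## A Deferred Proofs

Neither argument below is needed for Theorem 3. They complete the comparison in Remark 1, and both concern additive-noise mechanisms.

### A.1 The Profile-dependent Bound for Sample-only Aborts

An aborter who sees only the sample has the same abort probability $g\le\gamma$ on every database. Define $\bar\varepsilon\ge0$ by $e^{\bar\varepsilon}=(\lambda-g)/(1-g)$. The bound for $\mathcal M'$ in [10, Theorem 4] is the maximum over $g\le\gamma$ of

$$B(g)=(1-g)\big(\delta_{\mathcal M}(\bar\varepsilon)+(e^{\bar\varepsilon}+1)g\big).$$

Inequality (2), applied at $\bar\varepsilon$, reads $u\le e^{\bar\varepsilon}(u'+g)+\delta_{\mathcal M}(\bar\varepsilon)$. Multiply it by $1-g$ and add $gu\le g(1-g)$. This gives
$$u\le(\lambda-g)u'+B(g)\le\lambda u'+B(g).$$
Since $v-\lambda v'=u-\lambda u'-(\lambda-1)g\le B(g)$ as well, $\mathcal M'$ is $(\varepsilon,B(g))$-DP. $\square$

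### A.2 Lower Bounds for Other Mechanisms

Never aborting gives the lower bound $\delta_{\mathcal M}(\varepsilon)$ for every mechanism and leakage type.

For aborters who see at least two of the three items, we restate the attack of [2] and [10, Theorems 7 and 8] with explicit hypotheses. Suppose that $D,D'$ are adjacent with $f(D)\ne f(D')$, that $S$ satisfies $p=\lambda p'+\delta_{\mathcal M}(\varepsilon)$, and that $0<\gamma\le p'$. Any two items determine both the outcome $s$ and the query value. Abort with probability $\gamma/p'$ when the query value is $f(D')$ and $s\in S$.

The abort probability is then $0$ or $\gamma$ on every database. Moreover $u=p$ and $u'=p'-\gamma$, so $u-\lambda u'=\delta_{\mathcal M}(\varepsilon)+\lambda\gamma$. This meets the upper bound of Theorem 1. $\square$
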